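# Few Interventions Suffice for Many Objectives: A Local Carathéodory Theorem for Multi-Objective Causal Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-objective causal Bayesian optimization (MO-CBO) uses a causal graph to discard most intervention sets before searching for the Pareto front. In general, this reduction is sound only if the decision maker may randomize over interventions, and the known bounds on how many interventions must be mixed grow with the number of objectives. We show that the required number is a local quantity. Suppose that the parents of the targets are manipulable, that no target is confounded with its ancestors, and that each target shares a parent with at most $d$ others. Then every achievable trade-off is matched within $\varepsilon$, in all objectives at once, by a uniform lottery over $O(d/\varepsilon^2)$ interventions on the parents. The bound does not depend on the number of objectives or variables, on the domains, or on upstream correlations. If targets have boundedly many parents and $d\ge\mathrm{poly}(1/\varepsilon)$, the optimal size is $\Theta(\log d/\varepsilon^2)$ for every such graph. The upper bounds follow from a new approximate Carathéodory theorem, which removes the dependence on dimension as the Lovász local lemma does, but assumes no independence. Its proof is constructive and solves one single-objective problem per intervention.

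## 1 Introduction

Decisions in healthcare, manufacturing and public policy often affect many outcomes, such as one for each clinic, product or region. Each outcome typically responds directly to a few controls, which it shares with a few other outcomes. Bhatija et al. (2025) introduced MO-CBO to find the optimal trade-offs in such systems from a known causal graph. Their method rests on a search space reduction. In its simplest form, the reduction says that without confounding it suffices to intervene on the parents of the targets.

For deterministic interventions, this statement fails. A variable that is left alone fluctuates, and the fluctuation can produce a trade-off that no fixed value of the parents reproduces (Section 3). The statement holds if one allows lotteries over interventions, as Elahi et al. (2026) do. However, every intervention in a lottery is a separate protocol to be set up and run. The reduction is therefore only as useful as the lottery is small.

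With $m$ objectives, Carathéodory's theorem gives an exact lottery of size $O(m)$, and sampling gives an $\varepsilon$-accurate one of size $O(\log m/\varepsilon^2)$. If the parents were independent, the Lovász local lemma would replace $m$ by the number of neighbouring objectives. In a causal model they are not independent, since a single upstream cause can correlate all of them. We prove that the dependence on $m$ disappears nonetheless. Our contributions are:

1. We prove an approximate Carathéodory theorem for local objectives under an arbitrary joint distribution (Theorem 4.1).
2. We deduce that small lotteries over the MO-CBO search space cover the whole causal Pareto front, with a size that can be read off the graph (Theorem 4.2 and Proposition 4.3).
3. We give an algorithm, LocalWeights, that builds these lotteries from single-objective problems. It also compresses a given lottery in polynomial time.
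4. We prove lower bounds. Without confounded targets, bounded lotteries suffice exactly when the overlap between targets is bounded. With confounded targets, the factor $\log m$ can return on graphs of bounded degree (Section 5).

To our knowledge, no earlier bound for nonlinear objectives under arbitrary correlation is independent of $m$ for all overlap patterns of bounded degree.

### 1.1 Related Work

Lee and Bareinboim (2018) characterized the intervention sets that can be optimal for one target. Aglietti et al. (2020) built causal Bayesian optimization on this result, and Aglietti et al. (2023) added constraints. Bhatija et al. (2025) carried the construction over to several targets. Elahi et al. (2026) showed that the resulting family can contain redundant sets, and identified a minimal family when intervention values may be randomized. Their characterization places no limit on the amount of randomization, which is the quantity we study.

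The bound $O(\log m/\varepsilon^2)$ is due to Althöfer (1994) and Lipton and Young (1994); see also Barman (2018). It is tight for unstructured objectives (Klein and Young, 2015). Three classical tools remove the dependence on $m$, each under an extra assumption. The local lemma (Erdős and Lovász, 1975) needs independence. The rounding theorem of Beck and Fiala (1981) needs additive objectives. Decomposition in the style of Baker (1994) needs a graph that can be cut into small pieces, which excludes expanders. Theorem 4.1 makes none of these assumptions.

Our algorithm follows the multiplicative-weights approach to sparse mixtures (Young, 1995), analysed through a regularizer (Shalev-Shwartz, 2012). The regularizer is a sum of conditional entropies. Related devices appear in swap regret (Blum and Mansour, 2007) and Markov decision processes (Neu et al., 2017). Our splicing step resembles the expansion moves of Boykov et al. (2001). The new ingredient is Lemma 4.6. It bounds how badly a solution for one weight vector can perform under another, in terms of local weight ratios only.

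## 2 Preliminaries

Sets of variables and vectors are written in bold, and $[m]=\{1,\dots,m\}$. All objectives are minimized. A vector $\mathbf z'$ *$\varepsilon$-matches* $\mathbf z$ if $z_i'\le z_i+\varepsilon$ for every $i$.

### 2.1 Local objectives

Let $\mathcal A=\prod_v\mathcal A_v$ be a finite product of measurable spaces, and let $\mathbf f=(f_1,\dots,f_m):\mathcal A\to[0,1]^m$ be measurable. Suppose that $f_i$ depends only on the coordinates in a set $\mathbf S_i$, its *scope*. We write $s=\max_i|\mathbf S_i|$, and $d$ for the largest number of other scopes that one scope meets.

**Definition 2.1** (Overlap). A *grouping* is a family $\mathcal J$ of non-empty subsets of $[m]$, called groups, such that every index lies in a group and any two indices with intersecting scopes lie in a common group. The *overlap* is
$$\lambda=\min_{\mathcal J}\ \max_{i}\ \sum_{J\in\mathcal J:\ i\in J}\ln|J|.$$

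Singleton groups can be added at no cost. We may use the single group $[m]$, or all intersecting pairs, or, for each coordinate, the objectives whose scope contains it. Hence
$$\lambda\le\min\{\ln m,\ d\ln2,\ s\ln(d+1)\}.\tag{1}$$

### 2.2 Causality

**Graph notation.** The causal graph $\mathcal G$ has directed and bidirected edges, and no directed cycle. We write $\mathrm{pa}(\mathbf W)$ for the parents of a set $\mathbf W$, and $\mathrm{An}(\mathbf W)$ for its ancestors together with $\mathbf W$. The graph $\mathcal G_{\overline{\mathbf W}}$ is obtained by deleting all edges with an arrowhead in $\mathbf W$.

**Structural causal models.** The vertices are divided into treatments $\mathbf X$, non-manipulative variables $\mathbf C$, and targets $\mathbf Y=\{Y_1,\dots,Y_m\}$ with values in $[0,1]$. In a structural causal model (SCM) conforming to $\mathcal G$, each variable is a measurable function of its parents and of some mutually independent exogenous variables. The function may ignore some of its arguments. Two variables can share an exogenous variable only if a bidirected edge joins them.

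**Interventions.** Each treatment $X$ has a finite or continuous domain $\mathcal D(X)$, which contains the values that $X$ takes naturally. An intervention is a vector $\mathbf a\in\prod_{X\in\mathbf X}(\mathcal D(X)\cup\{*\})$, where $*$ means that the variable is left alone. Its outcome is $\boldsymbol\mu(\mathbf a)=\mathbb E[\mathbf Y\mid\mathrm{do}(\mathbf a)]$.

**Interventional borders.** Suppose $\mathbf C=\varnothing$. The *territory* $\mathbf T$ is the smallest set that contains $\mathbf Y$ and is closed under children and bidirected neighbours within $\mathrm{An}(\mathbf Y)$. Its *border* is $\mathrm{IB}(\mathcal G,\mathbf Y)=\mathrm{pa}(\mathbf T)\setminus\mathbf T$. MO-CBO searches the intervention sets $\mathrm{IB}(\mathcal G_{\overline{\mathbf W}},\mathbf Y)$ with $\mathbf W\subseteq\mathbf X$.

## 3 The Lottery Problem

We first show why randomization cannot be avoided.

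**Example.** Let $X$ be uniform on $[0,1]$, and let $Y_1=\min\{1,2X\}$ and $Y_2=\min\{1,2-2X\}$. Leaving $X$ alone yields $(3/4,3/4)$, while every intervention on $X$ makes one target equal to $1$. The empty intervention is thus Pareto-optimal among deterministic interventions, and no intervention on the parents $\varepsilon$-matches it for $\varepsilon<1/4$. This contradicts Propositions 4.4 and 4.10 in the arXiv version of Bhatija et al. (2025). A fair coin between $\mathrm{do}(X=0)$ and $\mathrm{do}(X=1)$ yields $(1/2,1/2)$ and repairs the loss.

**Definition 3.1** (Lottery number). A *lottery* $\pi$ is a finitely supported distribution over interventions. Its *size* is the size of its support, and its outcome is $\boldsymbol\mu(\pi)=\mathbb E_{\mathbf a\sim\pi}\,\boldsymbol\mu(\mathbf a)$. The *lottery number* $K(\mathcal G,\varepsilon)$ is the least $k$ such that, for all domains and all SCMs conforming to $\mathcal G$, the outcome of every lottery is $\varepsilon$-matched by that of a lottery of size at most $k$.

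Our aim is to bound $K(\mathcal G,\varepsilon)$ using only interventions from the reduced search space.

### 3.1 Decomposition into Local Objectives

The outcome $\mu_i$ depends on the decisions taken at all ancestors of $Y_i$, so it need not be local. It becomes local once a suitable set is fixed.

**Definition 3.2** (Shield). Given $\mathbf B\subseteq\mathbf X$, let $\mathbf T_i$ consist of $Y_i$ and all variables with a directed path to $Y_i$ containing no member of $\mathbf B$. Let $\mathbf B_i=\mathrm{pa}(\mathbf T_i)\setminus\mathbf T_i$, which is a subset of $\mathbf B$. We call $\mathbf B$ a *shield* if, for every $i$, the sets $\mathrm{An}(\mathbf B_i)$ and $\mathbf T_i$ are disjoint and no bidirected edge joins them. The scopes of the shield are $\mathbf S_i=\mathbf B_i\cup(\mathbf T_i\cap\mathbf X)$.

The empty set is always a shield. We call $\mathcal G$ *direct* if $\mathrm{pa}(\mathbf Y)\subseteq\mathbf X$ and no target has a bidirected edge to one of its own ancestors. In a direct graph, $\mathrm{pa}(\mathbf Y)$ is a shield with scopes $\mathbf S_i=\mathrm{pa}(Y_i)$. The graph upstream of the parents is otherwise arbitrary.

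Let $\mathcal A_{\mathbf B}$ be the product space of interventions that fix all of $\mathbf B$. The next proposition is the averaging argument behind the reductions of Lee and Bareinboim (2018) and Elahi et al. (2026). Appendix A proves it in the form we need.

**Proposition 3.3.** *Let $\mathbf B$ be a shield. On $\mathcal A_{\mathbf B}$, the function $\mu_i$ depends only on the coordinates in $\mathbf S_i$. For every lottery $\pi$, there is a distribution $P$ on $\mathcal A_{\mathbf B}$ with $\boldsymbol\mu(\pi)=\mathbb E_P\,\boldsymbol\mu$.*

The distribution $P$ inherits all correlations of the upstream system, and its support may be infinite.

## 4 Solving the Lottery Problem

We state the main results, and then prove them by analysing an algorithm.

### 4.1 Reducing the Support

**Theorem 4.1** (Local Carathéodory theorem). *Let $\mathbf f:\mathcal A\to[0,1]^m$ have overlap $\lambda$, let $P$ be any distribution on $\mathcal A$, and let $\varepsilon\in(0,1]$. For every positive integer $k\ge8\lambda/\varepsilon^2$, there are $\mathbf a_1,\dots,\mathbf a_k\in\mathcal A$ such that*
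$$\frac1k\sum_{t=1}^kf_i(\mathbf a_t)\le\mathbb E_Pf_i+\varepsilon\qquad\text{for all }i\in[m].$$

By (1), the theorem contains the classical bound $O(\log m/\varepsilon^2)$. It also gives $O(d/\varepsilon^2)$ and $O(s\log(d+1)/\varepsilon^2)$. The points $\mathbf a_t$ need not lie in the support of $P$.

Applying the theorem to the objectives and the distribution of Proposition 3.3 gives the causal statement.

**Theorem 4.2.** *Let $\mathbf B$ be a shield whose scopes have overlap $\lambda$, let $\varepsilon\in(0,1]$, and let $k\ge8\lambda/\varepsilon^2$ be a positive integer. In every SCM conforming to $\mathcal G$, the outcome of every intervention and of every lottery is $\varepsilon$-matched by a uniform lottery over $k$ interventions from $\mathcal A_{\mathbf B}$, with repetitions allowed. If $\mathcal G$ is direct and $\mathbf B=\mathrm{pa}(\mathbf Y)$, they can be taken to act on $\mathrm{pa}(\mathbf Y)$ alone.*

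Thus Theorem 4.2 covers both the deterministic and the randomized Pareto front. It also applies to the MO-CBO search space under confounding, as shown in Appendix A.

**Proposition 4.3.** *If $\mathbf C=\varnothing$, then $\mathrm{IB}(\mathcal G,\mathbf Y)$ is a shield. For this shield, the interventions in Theorem 4.2 can be replaced by interventions on sets of the form $\mathrm{IB}(\mathcal G_{\overline{\mathbf W}},\mathbf Y)$.*

**Example.** Place a target at each vertex of a 3-regular network, and a treatment on each edge as a parent of its two endpoints. Let the treatments be driven by an arbitrary common cause. Then $\lambda\le3\ln2$, so $\lceil17/\varepsilon^2\rceil$ interventions suffice for a network of any size, including an expander.

### 4.2 Algorithm

Fix a grouping $\mathcal J$ that attains $\lambda$, and put $\mathbf z=\mathbb E_P\,\mathbf f$. Set
$$\beta=\frac\varepsilon2,\qquad\gamma=\frac{\varepsilon}{48},\qquad\zeta=\frac{\varepsilon^3}{5000\,m}.$$

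**Weights.** Let $\mathcal W=\{\mathbf w\in\mathbb R^m:\sum_iw_i=1,\ w_i\ge\gamma/m\}$, and write $w(J)=\sum_{i\in J}w_i$. We replace the entropy used by multiplicative weights with
$$H(\mathbf w)=\sum_{J\in\mathcal J}\sum_{i\in J}w_i\ln\frac{w(J)}{w_i}.$$
The inner sum is $w(J)$ times the entropy of a distribution on $J$. Therefore
$$0\le H(\mathbf w)\le\sum_Jw(J)\ln|J|=\sum_iw_i\sum_{J\ni i}\ln|J|\le\lambda.\tag{2}$$
For a vector $\mathbf y$ of accumulated errors, define
$$\Phi_{\mathbf y}(\mathbf w)=\beta\langle\mathbf w,\mathbf y\rangle+H(\mathbf w),\qquad\Psi(\mathbf y)=\max_{\mathbf w\in\mathcal W}\Phi_{\mathbf y}(\mathbf w).$$

**Stable points.** For $\mathbf a\in\mathcal A$ and $\mathcal U\subseteq\mathcal J$, let
$$c_i(\mathbf a,\mathcal U)=\begin{cases}z_i&\text{if every group containing $i$ is in }\mathcal U,\\ f_i(\mathbf a)&\text{if no group containing $i$ is in }\mathcal U,\\ 1&\text{otherwise.}\end{cases}$$

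**Definition 4.4** (Stable point). A point $\mathbf a$ is *stable* for $\mathbf w$ if
$$\sum_iw_i\big(f_i(\mathbf a)-c_i(\mathbf a,\mathcal U)\big)\le\zeta\qquad\text{for all }\mathcal U\subseteq\mathcal J.\tag{3}$$

> **Algorithm 1: LocalWeights**
>
> **Input:** objectives $\mathbf f$, grouping $\mathcal J$, desired outcome $\mathbf z$, accuracy $\varepsilon$, size $k$.
>
> Set $\mathbf y=\mathbf 0$. For $t=1,\dots,k$:
>
> 1. Find $\mathbf w\in\mathcal W$ with $\langle\nabla\Phi_{\mathbf y}(\mathbf w),\mathbf w'-\mathbf w\rangle\le\zeta$ for all $\mathbf w'\in\mathcal W$.
> 2. Find a point $\mathbf a_t$ that is stable for $\mathbf w$.
> 3. Replace $\mathbf y$ by $\mathbf y+\mathbf f(\mathbf a_t)-\mathbf z$.
>
> **Output:** $\mathbf a_1,\dots,\mathbf a_k$.

Any maximizer of $\Phi_{\mathbf y}$ on $\mathcal W$ is valid in step 1. The next lemma shows that step 2 can be carried out by a single-objective optimizer, without access to $P$.

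**Lemma 4.5.** *Every point that minimizes $\langle\mathbf w,\mathbf f(\cdot)\rangle$ over $\mathcal A$ to within $\zeta$ is stable for $\mathbf w$.*

*Proof.* Fix $\mathbf a$ and $\mathcal U$, and let $I$ be the set of indices all of whose groups are in $\mathcal U$. Draw $\mathbf b\sim P$. Let $\mathbf a^{\mathbf b}$ agree with $\mathbf b$ on $\bigcup_{i\in I}\mathbf S_i$ and with $\mathbf a$ elsewhere.

For $i\in I$, we have $\mathbb E f_i(\mathbf a^{\mathbf b})=z_i$. An index $j$ with no group in $\mathcal U$ shares no group with a member of $I$. Its scope is therefore untouched, and $f_j(\mathbf a^{\mathbf b})=f_j(\mathbf a)$. All other objectives are at most $1$. Hence
$$\mathbb E\langle\mathbf w,\mathbf f(\mathbf a^{\mathbf b})\rangle\le\sum_iw_i\,c_i(\mathbf a,\mathcal U).\tag{4}$$
If $\mathbf a$ is a minimizer to within $\zeta$, the left side is at least $\langle\mathbf w,\mathbf f(\mathbf a)\rangle-\zeta$. ∎

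**Changing the weights.** For $\mathbf w,\mathbf w'\in\mathcal W$, put $h_i=w_i'/w_i$ and $h_J=w'(J)/w(J)$. Define
$$D(\mathbf w',\mathbf w)=\sum_J\sum_{i\in J}w_i'\ln\frac{h_i}{h_J}.$$
This divergence can be small even when $\mathbf w$ and $\mathbf w'$ are concentrated on different objectives. It suffices that the ratios $h_i$ vary slowly within groups. The key fact is that a stable point remains good under such a change.

**Lemma 4.6.** *If $\mathbf a$ is stable for $\mathbf w\in\mathcal W$, then for every $\mathbf w'\in\mathcal W$,*
$$\beta\langle\mathbf w',\mathbf f(\mathbf a)-\mathbf z\rangle\le D(\mathbf w',\mathbf w)+\frac43\beta^2+\frac{\beta\zeta m}{\gamma}.$$

*Proof.* Write $f_i=f_i(\mathbf a)$, $\ell_i=\min_{J\ni i}h_J$ and $u_i=\max_{J\ni i}h_J$. All ratios lie in $(0,m/\gamma]$.

Apply (3) to $\mathcal U_\theta=\{J:h_J>\theta\}$. The term $f_i-c_i(\mathbf a,\mathcal U_\theta)$ equals $f_i-z_i$ for $\theta<\ell_i$, equals $f_i-1$ for $\ell_i\le\theta<u_i$, and vanishes for $\theta\ge u_i$. Integrating over $\theta\in[0,m/\gamma]$ gives
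$$\sum_iw_i\big[\ell_i(f_i-z_i)-(u_i-\ell_i)(1-f_i)\big]\le\frac{\zeta m}\gamma.$$
We combine this with the identity
$$h_i(f_i-z_i)=\big[\ell_i(f_i-z_i)-(u_i-\ell_i)(1-f_i)\big]+(h_i-\ell_i)(1-z_i)+(u_i-h_i)(1-f_i).$$
Since $z_i,f_i\in[0,1]$, we obtain
$$\langle\mathbf w',\mathbf f(\mathbf a)-\mathbf z\rangle\le\frac{\zeta m}\gamma+\sum_iw_i\big[(h_i-\ell_i)_++(u_i-h_i)_+\big].\tag{5}$$

It remains to compare the last sum with $D$. For $h,x>0$, let $\kappa(h,x)=h\ln(h/x)-h+x$, which is nonnegative. Since $\sum_{i\in J}w_i(h_J-h_i)=0$ for every group,
$$D(\mathbf w',\mathbf w)=\sum_iw_i\sum_{J\ni i}\kappa(h_i,h_J).\tag{6}$$
For $b>-1$, the inequality $\kappa(h,(1+b)x)\ge0$ rearranges to
$$b(h-x)\le\kappa(h,x)+h\big(b-\ln(1+b)\big),$$
and both terms on the right are nonnegative. Take $h=h_i$. Use $(b,x)=(\beta,\ell_i)$ if $\ell_i<h_i$, and $(b,x)=(-\beta,u_i)$ if $u_i>h_i$. When both cases occur, $\ell_i$ and $u_i$ come from different groups. Thus
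$$\beta\big[(h_i-\ell_i)_++(u_i-h_i)_+\big]\le\sum_{J\ni i}\kappa(h_i,h_J)-h_i\ln(1-\beta^2).$$
Multiply by $w_i$ and sum over $i$. We have $\sum_iw_ih_i=1$, and $-\ln(1-\beta^2)\le\frac43\beta^2$ because $\beta\le\frac12$. The claim now follows from (5) and (6). ∎

*Proof of Theorem 4.1.* We have $\partial_iH(\mathbf w)=\sum_{J\ni i}\ln(w(J)/w_i)$. It follows that $\langle\nabla H(\mathbf w),\mathbf w\rangle=H(\mathbf w)$ and $\langle\nabla H(\mathbf w),\mathbf w'\rangle=H(\mathbf w')+D(\mathbf w',\mathbf w)$. Hence
$$\Phi_{\mathbf y}(\mathbf w')=\Phi_{\mathbf y}(\mathbf w)+\langle\nabla\Phi_{\mathbf y}(\mathbf w),\mathbf w'-\mathbf w\rangle-D(\mathbf w',\mathbf w).\tag{7}$$

Consider one iteration, with weights $\mathbf w$ and increment $\mathbf g=\mathbf f(\mathbf a_t)-\mathbf z$. By (7), step 1 and Lemma 4.6, every $\mathbf w'\in\mathcal W$ satisfies
$$\Phi_{\mathbf y+\mathbf g}(\mathbf w')\le\Psi(\mathbf y)+\zeta-D(\mathbf w',\mathbf w)+\beta\langle\mathbf w',\mathbf g\rangle\le\Psi(\mathbf y)+\frac43\beta^2+\frac{2\zeta m}\gamma.$$
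By (2), $\Psi(\mathbf 0)\le\lambda$. The final vector $\mathbf y$ therefore satisfies
$$\Psi(\mathbf y)\le\lambda+k\Big(\frac43\beta^2+\frac{2\zeta m}\gamma\Big).$$

Fix $i$ and evaluate $\Phi_{\mathbf y}$ at $(1-\gamma)\mathbf e_i+(\gamma/m)\mathbf 1\in\mathcal W$. Since $H\ge0$ and all $|y_j|\le k$, this gives $\Psi(\mathbf y)\ge\beta(y_i-2\gamma k)$. Consequently,
$$\frac{y_i}k\le\frac{\lambda}{\beta k}+\frac43\beta+\frac{2\zeta m}{\beta\gamma}+2\gamma\le\frac\varepsilon4+\frac{2\varepsilon}3+\frac\varepsilon{24}+\frac\varepsilon{24}=\varepsilon.$$
The left side equals $\frac1k\sum_tf_i(\mathbf a_t)-z_i$. ∎

**Surrogates.** In Bayesian optimization, $\mathbf f$ is known only through a surrogate. Suppose the surrogate is $[0,1]$-valued, has the same scopes, and has uniform error at most $\eta$. Applying Theorem 4.1 to it yields points that $(\varepsilon+2\eta)$-match $\mathbb E_P\,\mathbf f$ under the true objectives.

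**Computation.** Global minimization can be intractable, but stability is a weaker requirement. Appendix B proves the following.

**Proposition 4.7.** *Suppose that $P$ is given as a weighted list of $N$ points and that $\mathcal J$ is given. Then Algorithm 1 can be implemented with a number of real operations and evaluations of $\mathbf f$ that is polynomial in $N$, $m$, $|\mathcal J|$, $k$, $1/\varepsilon$ and the number of coordinates.*

## 5 Lower Bounds and Consequences

Below, $C$ and $c$ are positive absolute constants. The proofs are in Appendices C and D.

### 5.1 Direct Graphs

In a direct graph, $s$ is the largest number of parents of a target, and $d$ is the largest number of other targets with which a target shares a parent. The next theorem bounds the lottery number of each individual graph.

**Theorem 5.1.** *Let $\mathcal G$ be direct with $d\ge1$, and let $\varepsilon\in(0,1]$. Then*
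$$K(\mathcal G,\varepsilon)\le\Big\lceil\frac{8\min\{d\ln2,\ s\ln(d+1)\}}{\varepsilon^2}\Big\rceil.$$
*If $\varepsilon\le1/10$ and $d\ge C\varepsilon^{-13}$, then also*
$$K(\mathcal G,\varepsilon)>\frac{\ln d}{200\,\varepsilon^2}.$$

A class of direct graphs therefore has bounded lottery numbers at every accuracy if and only if $d$ is bounded on the class. For bounded $s$, the two bounds agree up to a constant factor. When $d$ is a small constant, the dependence on $\varepsilon$ is still optimal up to a logarithm.

**Proposition 5.2.** *For every $k\ge2$, there is a direct graph with $s\le2$ and $d\le4$ such that $K(\mathcal G,c/\sqrt{k\ln k})>k$.*

### 5.2 Confounded Graphs

Confounding can make it harmful to fix intermediate variables. Distant targets then depend on the same decision, and sparsity of $\mathcal G$ is no longer enough.

**Proposition 5.3.** *Let $\varepsilon\le1/10$, and let $m\ge C\varepsilon^{-13}$ be a power of two. There is a graph with $m$ targets and $\mathbf C=\varnothing$, in which every variable is adjacent to at most three others, such that $K(\mathcal G,\varepsilon)>\ln m/(200\varepsilon^2)$.*

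### 5.3 Beyond Causal Models

Theorem 4.1 makes no reference to causality. We record two consequences, in each of which the number of points is independent of the size of the system.

**Corollary 5.4** (Local marginals). *Consider subsets of $[n]$ of size at most $s$, each meeting at most $d$ of the others. For every distribution on $[q]^n$ and every $\varepsilon\in(0,1]$, there are $\lceil8s(\ln(d+1)+q^s\ln2)/\varepsilon^2\rceil$ points whose empirical marginal on each subset is within $\varepsilon$ of the true marginal in total variation.*

**Corollary 5.5** (Fractional colouring). *Let a finite graph have maximum degree $d\ge1$ and fractional chromatic number $\chi_f$, and let $\varepsilon\in(0,1]$. For every integer $k\ge6d/\varepsilon^2$, there is a list of $k$ independent sets that covers each vertex at least $(1/\chi_f-\varepsilon)k$ times.*

## 6 Conclusion

The search space reduction of MO-CBO needs randomization, and we showed that the amount it needs is controlled by the local overlap of the objectives. Two cases emerge. In direct graphs of bounded overlap, a bounded number of interventions on the parents reproduces every trade-off to a given accuracy, however large or correlated the system is. When targets are confounded with their ancestors, the overlap must be measured up to a shield, and the number of objectives can matter again.

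Three questions remain open. When targets have many parents, our bounds leave a gap between $\log d$ and $\min\{d,s\log d\}$. For constant $d$, they leave a factor $\sqrt{\log k}$ in the accuracy. For confounded graphs, we have a general upper bound and a hard family, but no lower bound for each individual graph.

## A Decomposition into Local Objectives

*Proof of Proposition 3.3.* Fix an intervention $\mathbf a$. Solving the structural equations of $\mathbf T_i$ in topological order expresses $Y_i$ as a function of three things: the value of $\mathbf B_i$, the exogenous variables of $\mathbf T_i$, and the coordinates of $\mathbf a$ in $\mathbf T_i\cap\mathbf X$. If $\mathbf a$ fixes $\mathbf B$, this proves the first claim.

For a general $\mathbf a$, let $\mathbf b$ be the random value of $\mathbf B$ under $\mathrm{do}(\mathbf a)$. Let $\mathbf a[\mathbf b]\in\mathcal A_{\mathbf B}$ set $\mathbf B$ to $\mathbf b$ and agree with $\mathbf a$ elsewhere. The value of $\mathbf B_i$ is a function of the exogenous variables of $\mathrm{An}(\mathbf B_i)$. By the shield property, these are disjoint from those of $\mathbf T_i$, and hence independent of them. Fubini's theorem gives $\mu_i(\mathbf a)=\mathbb E_{\mathbf b}\,\mu_i(\mathbf a[\mathbf b])$.

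The law of $\mathbf b$ does not depend on $i$. We may therefore take $P$ to be the law of $\mathbf a[\mathbf b]$ with $\mathbf a\sim\pi$. ∎

*Proof of Proposition 4.3.* Let $\mathbf T$ be the territory and $\mathbf B$ its border. Then $\mathbf B\subseteq\mathbf X$, because $\mathbf Y\subseteq\mathbf T$ and $\mathbf C=\varnothing$. A directed path to $Y_i$ that avoids $\mathbf B$ lies in $\mathbf T$, so $\mathbf T_i\subseteq\mathbf T$. Closure under children shows that $\mathrm{An}(\mathbf B)$ is disjoint from $\mathbf T$. Closure under bidirected neighbours shows that no bidirected edge joins the two sets. Thus $\mathbf B$ is a shield.

For the second claim, we choose the point in step 2 of Algorithm 1 as follows. Let $\mathbf a\in\mathcal A_{\mathbf B}$ minimize $\langle\mathbf w,\boldsymbol\mu\rangle$ to within $\zeta$, and let $\mathbf W$ be the set it fixes. The model under $\mathrm{do}(\mathbf a)$ conforms to $\mathcal G_{\overline{\mathbf W}}$, in which $\mathbf B'=\mathrm{IB}(\mathcal G_{\overline{\mathbf W}},\mathbf Y)$ is a shield.

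By the preceding proof, $\boldsymbol\mu(\mathbf a)$ is an average over interventions that extend $\mathbf a$ by fixing $\mathbf B'$. One such extension $\mathbf a'$ has weighted outcome no larger than that of $\mathbf a$. It lies in $\mathcal A_{\mathbf B}$ and is stable by Lemma 4.5, so we select it.

No member of $\mathbf W$ lies in the territory of $\mathcal G_{\overline{\mathbf W}}$, since no arrowhead points into $\mathbf W$. The variables in $\mathbf W\setminus\mathbf B'$ therefore reach the targets only through $\mathbf B'$. Releasing them leaves an intervention on $\mathbf B'$ with the same outcome as $\mathbf a'$. ∎

## B Computation

*Proof of Proposition 4.7.* **Step 1.** By (6) and (7), $\Phi_{\mathbf y}$ is concave. On $\mathcal W$, the entries of its Hessian are bounded in absolute value by $M=|\mathcal J|m/\gamma$. The set $\mathcal W$ is a simplex of $\ell_1$-diameter at most $2$. For such a function, the Frank–Wolfe method reaches an iterate with duality gap at most $\zeta$ within $O(M/\zeta)$ steps (Jaggi, 2013). The duality gap is $\max_{\mathbf w'\in\mathcal W}\langle\nabla\Phi_{\mathbf y}(\mathbf w),\mathbf w'-\mathbf w\rangle$, which is the quantity that step 1 bounds.

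**Step 2.** Start from any point $\mathbf a$. Let $\mathcal J_i$ be the family of groups containing $i$. Then
$$c_i(\mathbf a,\mathcal U)=1-(1-z_i)\,\mathbb 1[\mathcal J_i\subseteq\mathcal U]-(1-f_i(\mathbf a))\,\mathbb 1[\mathcal J_i\cap\mathcal U=\varnothing].$$
Both indicators are supermodular in $\mathcal U$, so $\sum_iw_ic_i(\mathbf a,\mathcal U)$ is submodular. A submodular function can be minimized with polynomially many evaluations and arithmetic operations (Schrijver, 2000). We can thus either certify (3) or find a family $\mathcal U$ that violates it.

In the latter case, (4) shows that one of the $N$ listed points $\mathbf b$ satisfies
$$\langle\mathbf w,\mathbf f(\mathbf a^{\mathbf b})\rangle<\langle\mathbf w,\mathbf f(\mathbf a)\rangle-\zeta.$$
Replace $\mathbf a$ by $\mathbf a^{\mathbf b}$ and repeat. The weighted outcome lies in $[0,1]$, so there are at most $1/\zeta$ replacements. ∎

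## C Lower Bounds

### C.1 Tests That Detect Small Support

All three constructions use the lemma below. It is a form of the known lower bound for unstructured objectives (compare Klein and Young, 2015). We use the ε-net theorem of Haussler and Welzl (1987): for a probability measure on a finite set and a family of subsets of VC dimension at most $r$, some $O((r/p)\ln(2r/p))$ points meet every member of measure at least $p$.

Let $Q_0$ be the uniform distribution on $[2k]$.

**Lemma C.1.** *For $k\ge1$ and $\alpha\in(0,1]$, there is a family of $O(k^3e^{\alpha^2k})$ tests $\phi:[2k]\to\{0,1\}$ such that, for every distribution $Q$ supported on at most $k$ points, some test satisfies $\mathbb E_Q\phi\ge\mathbb E_{Q_0}\phi+\alpha/4$.*

*Proof.* Fix $Q$ and a set $Z$ of $k$ points outside its support. Let $\sigma$ be uniform on $\{-1,1\}^{2k}$. Put $j=\lceil(1+\alpha)k/2\rceil$ and $\alpha'=2j/k-1$, so that $\alpha\le\alpha'\le\alpha+2/k$. The probability that exactly $j$ signs in $Z$ are negative is
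$$\binom kj2^{-k}\ge\frac{e^{-k\,\mathrm{KL}(j/k\,\|\,1/2)}}{k+1}\ge\frac{e^{-k\alpha'^2}}{k+1}\ge\frac{e^{-\alpha^2k-8}}{k+1}.$$
On this event, $Z$ contributes $\alpha'/2$ to $\langle Q-Q_0,\sigma\rangle$. The remaining contribution is independent of the event and symmetric about zero. The half-space $\{\sigma:\langle Q-Q_0,\sigma\rangle\ge\alpha/2\}$ therefore has measure at least $p=e^{-\alpha^2k-8}/(2k+2)$.

Half-spaces in $\mathbb R^{2k}$ have VC dimension $r=2k+1$, and $\ln(2r/p)=O(k)$. Hence $O(k^3e^{\alpha^2k})$ sign vectors meet all these half-spaces. The tests $\phi=(1+\sigma)/2$ have the required property. ∎

**Corollary C.2.** *Let $\varepsilon\le1/10$, $n\ge C\varepsilon^{-13}$ and $k=\lfloor\ln n/(200\varepsilon^2)\rfloor$. There are at most $n$ tests on $[2k]$ such that every $Q$ supported on at most $k$ points satisfies $\mathbb E_Q\phi>\mathbb E_{Q_0}\phi+2\varepsilon$ for one of them.*

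*Proof.* For large $C$ we have $k\ge1$. Apply Lemma C.1 with $\alpha=10\varepsilon$. Then $e^{\alpha^2k}\le\sqrt n$ and $k^3\le(\ln n)^3n^{6/13}$, so the number of tests is at most $n$ when $C$ is large enough. ∎

### C.2 Direct Graphs

*Proof of Theorem 5.1.* The upper bound follows from Theorem 4.2 and (1).

For the lower bound, take $k$ and the tests from Corollary C.2 with $n=d$. Give every treatment the domain $[2k]$ and the constant natural value $1$. Every intervention then determines the values of all treatments.

Choose a target $Y_0$ that shares a parent with $d$ other targets. Let $Y_0=0$ if its parents are all equal, and $Y_0=1$ otherwise. Assign each test $\phi$ to a different one of those $d$ targets, and let that target output $\phi$ of a parent it shares with $Y_0$. All remaining variables are constant.

Let $\pi$ set all parents of $Y_0$ to one common value drawn from $Q_0$. Its outcome is $0$ at $Y_0$, and $\mathbb E_{Q_0}\phi$ at the target of $\phi$. Suppose that a lottery of size at most $k$ $\varepsilon$-matches it. Under that lottery, the parents of $Y_0$ disagree with probability at most $\varepsilon$.

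Let $Q$ be the law of one fixed parent of $Y_0$ under that lottery. It is supported on at most $k$ points, and the target of $\phi$ has mean at least $\mathbb E_Q\phi-\varepsilon$. For some test this exceeds $\mathbb E_{Q_0}\phi+\varepsilon$, a contradiction. Hence $K(\mathcal G,\varepsilon)\ge k+1$. ∎

*Proof of Proposition 5.2.* Apply Lemma C.1 with $\alpha=\sqrt{(\ln k)/k}$, which gives $O(k^4)$ tests. Take a binary tree of depth $L=O(\ln k)$ with a leaf for each test. Place a treatment at each node, with domain $[2k]$ and a constant natural value.

For each tree edge, add a target that indicates whether its two endpoints differ. For each leaf, add a target that evaluates its test. The only causal edges are those into these targets, so the graph is direct with $s\le2$ and $d\le4$.

Let $\pi$ set all treatments to one common value drawn from $Q_0$. Suppose that a lottery of size at most $k$ $\varepsilon$-matches it, and let $Q$ be the law of the root under that lottery. Each leaf differs from the root with probability at most $L\varepsilon$. Therefore $\mathbb E_Q\phi\le\mathbb E_{Q_0}\phi+(L+1)\varepsilon$ for every test. Lemma C.1 forces $\varepsilon\ge\alpha/(4L+4)$, which exceeds $c/\sqrt{k\ln k}$ for a small enough constant $c$. ∎

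### C.3 Confounded Graphs

*Proof of Proposition 5.3.* Take $k$ and the tests from Corollary C.2 with $n=m$. Let $\mathcal G$ be a complete binary tree directed away from its root. The $m$ leaves are the targets, and all other nodes are treatments. Add a bidirected edge alongside every tree edge that does not leave the root. Its confounder is a *key*, uniform on $[\lceil1/\varepsilon\rceil]$.

The root has domain $[2k]$ and a constant natural value, and its value is its *message*. Every other internal node outputs a message in $[2k]\cup\{\bot\}$, together with the keys of its two outgoing edges. A node copies its parent's message if the parent is the root or displays the correct key. Otherwise its message is $\bot$. Assign a test to each leaf so that every test is used. A leaf outputs $1$ if its message is $\bot$, and the value of its test otherwise.

Let $\pi$ set the root to a value drawn from $Q_0$ and leave everything else alone. A leaf with test $\phi$ then has mean $\mathbb E_{Q_0}\phi$.

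Now consider any intervention, and let $x$ be the resulting value of the root. If no other ancestor of a leaf is fixed, the leaf outputs $\phi(x)$. Otherwise its lowest fixed ancestor displays a wrong key with probability at least $1-\varepsilon$, and the leaf then outputs $1$. In both cases its mean is at least $\phi(x)-\varepsilon$.

A lottery of size at most $k$ gives the root a law $Q$ supported on at most $k$ points. By Corollary C.2, some leaf then has mean at least $\mathbb E_Q\phi-\varepsilon>\mathbb E_{Q_0}\phi+\varepsilon$. Hence $K(\mathcal G,\varepsilon)\ge k+1$. ∎

## D Beyond Causal Models

*Proof of Corollary 5.4.* For each given subset $\mathbf S$ and each event $E\subseteq[q]^{\mathbf S}$, take the indicator of $E$ as an objective with scope $\mathbf S$. A coordinate lies in the scope of at most $(d+1)2^{q^s}$ objectives. Grouping by coordinates gives $\lambda\le s(\ln(d+1)+q^s\ln2)$. Theorem 4.1 bounds the empirical excess of every event by $\varepsilon$. The largest such excess on $\mathbf S$ is the total variation distance between the two marginals. ∎

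*Proof of Corollary 5.5.* Use one coordinate for each edge, whose value is one of its two endpoints. For a vertex $i$, let $f_i=0$ if all edges at $i$ take the value $i$, and $f_i=1$ otherwise. The vertices with $f_i=0$ form an independent set, and every independent set is contained in one of this form.

An optimal fractional colouring therefore gives a distribution $P$ with $\mathbb E_Pf_i\le1-1/\chi_f$ for all $i$. By (1), $8\lambda\le8d\ln2\le6d$, and Theorem 4.1 supplies the $k$ independent sets. ∎
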